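# Optimality of Diffusion Encoders as Orthogonal Factorisation of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow of a diffusion model defines a map between Gaussian noise and data, which was conjectured to be the optimal transport map. Counterexamples are known to exist, but the arguments behind them do not decide whether a given distribution is one. We decide this for every finite Gaussian mixture, in every dimension, with arbitrary weights, means and positive definite covariances. The map is optimal *if and only if* the mixture is a product, over orthogonal subspaces, of one-dimensional and rotation-invariant factors. Otherwise its Jacobian is non-symmetric almost everywhere. In particular, the exact diffusion model of a finite dataset, stopped at any one positive noise level, is optimal only when the data form a product grid. The proof continues the flow to complex seeds, where a single symmetry condition separates into infinitely many explicit constraints.

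## 1 Introduction

Deterministic sampling from a diffusion model sends a Gaussian seed $z$ to a data point $G(z)$, and the inverse of $G$ serves as an encoder (Song et al., 2021). The same map was introduced in analysis by Kim & Milman (2012). It agrees with quadratic optimal transport in one dimension, for rotation-invariant targets and for Gaussians. Khrulkov et al. (2023) found numerical agreement to machine precision on asymmetric mixtures, and hypothesised that it holds, perhaps approximately, for all distributions or at least a very large class. Lavenant & Santambrogio (2022) showed that exact agreement cannot hold for all distributions.

This leaves the question: **for which distributions is $G$ optimal?** The known negative arguments suppose that the encoder is optimal for every noised version of the data, and differentiate in the noise level. They find a failure somewhere along the noising path. For one prescribed distribution there is nothing to differentiate, and rotations that the Jacobian acquires at different noise levels might cancel by the end of the flow.

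We show that such cancellation never occurs for Gaussian mixtures. This class is dense among distributions, is closed under noising, and contains every noised dataset. We give:

- an *iff* characterisation of optimality of the single map $G$, with no genericity or separation assumption (Theorem 4.1);
- a method that turns symmetry of the Jacobian of $G$ into one constraint per exponential term of the log-density (§5);
- a recovery of the independent factors from those constraints (§6); and
- the complete answer for finite datasets at each positive stopping level, and an explicit two-component counterexample (§7).

## 2 Background

**Notation:** We write $u\cdot v=u^\top v$ and $u\wedge v=uv^\top-vu^\top$, without conjugation for complex vectors. The commutator is $[A,B]=AB-BA$, and $\Pi_V$ is the orthogonal projection onto $V$. A dot denotes $\partial_\varepsilon$. For a covariance $\Sigma$, or one of its eigenvalues $\alpha$, put
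$$\Sigma(\varepsilon)=I+\varepsilon^2(\Sigma-I),\qquad \alpha(\varepsilon)=1+\varepsilon^2(\alpha-1).$$

**Gaussian mixtures:** Throughout, $p=\sum_{k=0}^n w_k\,\mathcal N(a_k,\Sigma_k)$ on $\mathbb R^d$, with distinct components, $w_k>0$ and $\Sigma_k\succ0$. For independent $X\sim p$ and $Z\sim\mathcal N(0,I)$, the law of $\varepsilon X+\sqrt{1-\varepsilon^2}Z$ is $p_\varepsilon=\sum_k w_k\,\mathcal N(\varepsilon a_k,\Sigma_k(\varepsilon))$.

**Probability flow:** In the time variable $\varepsilon=e^{-t}\in[0,1]$, the probability flow ODE is
$$\dot x=\varepsilon^{-1}\big(x+\nabla\log p_\varepsilon(x)\big),\qquad x(0)=z,\qquad G(z)=x(1).\tag{1}$$
The vector field is real-analytic, including at $\varepsilon=0$, and grows at most linearly. So $G$ is an analytic diffeomorphism pushing $\mathcal N(0,I)$ to $p$. Translating $p$ translates $G$. Flow matching with an independent standard Gaussian source gives the same $G$, since it differs only by a time change and a scalar rescaling.

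**Optimal transport:** We call $G$ *optimal* if it minimises $\mathbb E|T(Z)-Z|^2$ among maps $T$ pushing $\mathcal N(0,I)$ to $p$. The minimiser is unique and is the only such map that is the gradient of a convex function (Brenier, 1991). The encoder $G^{-1}$ is optimal exactly when $G$ is.

## 3 Orthogonal Factorisation

**Definition 3.1 (Orthogonal factorisation).** A distribution *factorises orthogonally* if, after a translation, it is a product of distributions on mutually orthogonal subspaces spanning $\mathbb R^d$, and each factor of dimension at least two is rotation-invariant.

For example, a Gaussian factorises along the eigenvectors of its covariance. The mixture $\frac12\mathcal N(a,\Sigma)+\frac12\mathcal N(-a,\Sigma)$ does so when $a$ is an eigenvector of $\Sigma$. The known positive cases combine as follows.

**Lemma 3.2 (Factorisation suffices).** *If $p$ factorises orthogonally, then $G$ is optimal.*

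*Proof.* Each $p_\varepsilon$ factorises over the same subspaces, so (1) decouples. Trajectories cannot cross. Hence $G$ is increasing on each one-dimensional factor, and on each other factor it has the form $z\mapsto f(|z|)z/|z|$ with $f\ge0$ increasing. Both are gradients of convex functions, and their potentials add. ∎

## 4 Optimality ⇔ Factorisation

**Theorem 4.1 (Optimality ⇔ factorisation).** *For a finite Gaussian mixture $p$, the following are equivalent:*

1. *$G$ is optimal.*
2. *The Jacobian $DG$ is symmetric on a set of positive Lebesgue measure.*
3. *$p$ factorises orthogonally.*

*Proof.* Lemma 3.2 gives 3 ⇒ 1, and Brenier's theorem gives 1 ⇒ 2. Under 2, analyticity makes $DG$ symmetric everywhere. Statement 3 is then Lemma 6.3 below. ∎

In §§5–6 and their appendices, **we assume that $DG$ is symmetric everywhere** and that $n\ge1$.

## 5 One Symmetric Jacobian ⇒ Many Constraints

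We describe the flow relative to one component, to be labelled $0$. Translate so that $a_0=0$, and put $\Sigma=\Sigma_0$, $\omega_k=w_k/w_0$ and $Y=\Sigma(\varepsilon)^{-1/2}x$. Then (1) becomes
$$\dot Y=\varepsilon^{-1}\Sigma(\varepsilon)^{-1}\,\nabla\log\Big(1+\sum_{k=1}^n e^{q_k(Y,\varepsilon)}\Big),\qquad Y(0)=z,\qquad G(z)=\Sigma^{1/2}Y(1).\tag{2}$$
Here $q_k=-\frac12Y^\top D_k(\varepsilon)Y+b_k(\varepsilon)\cdot Y+c_k(\varepsilon)$ is the log-ratio of the weighted components $k$ and $0$, with
$$D_k(\varepsilon)=\Sigma(\varepsilon)^{1/2}\Sigma_k(\varepsilon)^{-1}\Sigma(\varepsilon)^{1/2}-I,\qquad b_k(\varepsilon)=\varepsilon\,\Sigma(\varepsilon)^{1/2}\Sigma_k(\varepsilon)^{-1}a_k.\tag{3}$$

**Exponents:** The *exponent* of component $k$ is the polynomial $Q_k(Y)=q_k(Y,1)-c_k(1)$. The $Q_k$ are non-zero and distinct. The degree $\nu_k$ of $Q_k$ is $1$ if $\Sigma_k=\Sigma$ and $2$ otherwise. For a direction $y$, define
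$$u_k(\varepsilon)=-b_k(\varepsilon)\cdot y\quad(\nu_k=1),\qquad u_k(\varepsilon)=\tfrac12y^\top D_k(\varepsilon)y\quad(\nu_k=2).$$

**Lemma 5.1 (A dominant component).** *Component $0$ and an open ball $U\subset\mathbb R^d$ can be chosen so that $\dot u_k(\varepsilon)/\varepsilon^{\nu_k-1}>0$ on $[0,1]$ for all $k\ge1$ and $y\in U$. At $\varepsilon=0$ this refers to the limit.*

*Proof.* See Appendix A (a lexicographic choice of the widest component). ∎

Fix this choice. For one $y\in U$ and a large real $\lambda_0$, the linear functional $\operatorname{ht}Q=-Q(\lambda_0y)$ is positive on every $Q_k$. We call it the *height*. It follows that the cone $\mathcal K$ generated by the $Q_k$ is pointed. Also, the semigroup
$$\mathcal Q=\Big\{\textstyle\sum_k m_kQ_k:\ m\in\mathbb N_0^n\Big\}$$
has finitely many elements below any height, each with finitely many representations $m$.

**The noise end:** The function $q_k(\theta/\varepsilon,\varepsilon)$ is analytic at $\varepsilon=0$. There it equals $\log\omega_k+\ell_k(\theta)$, where $\ell_k(\theta)=a_k\cdot\theta+\frac12\theta^\top(\Sigma_k-\Sigma)\theta$. For $y\in U$, Lemma 5.1 gives $\ell_k(ry)\to-\infty$ as $r\to\infty$. We may therefore define
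$$L(\theta)=\log\Big(1+\sum_k\omega_ke^{\ell_k(\theta)}\Big),\qquad h(y)=\int_0^\infty\nabla L(ry)\,dr,\qquad \Psi(y)=\int_0^\infty r\,\nabla^2L(ry)\,dr.$$
The matrix $\Psi=Dh$ is symmetric, and integration by parts gives $\Psi(y)y=-h(y)$.

For a large seed $z=\lambda y$, the Jacobian receives a contribution $\lambda^{-2}\Psi(y)$ near $\varepsilon=0$ and exponentially small contributions near $\varepsilon=1$. The next result says that they cannot compensate for each other.

Call $y$ *generic* if it avoids a suitable countable union of proper algebraic sets. Such points are dense in $U$. Write $f\simeq g$ if $f-g=O(|\lambda|^{-N})$ for every $N$.

**Proposition 5.2 (One constraint per exponent).** *Fix a generic $y\in U$ and let $\lambda\to\infty$ along the ray $\arg\lambda=3\pi/8$. There are a short complex segment $\Gamma$ ending at $\varepsilon=1$, a point $Y_*=\lambda y+O(1/\lambda)$, and a matrix*
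$$A=I+\lambda^{-2}\Psi(y)+o(\lambda^{-2}),$$
*with the following properties. Put $F_k(Y,\varepsilon)=\exp\big(q_k(Y,\varepsilon)-Q_k(\lambda y)\big)$.*

*(a) We have $|F_k(Y_*,1)|\asymp1$ and $|F_k(Y_*,\varepsilon)|\le Ce^{-c|\lambda|^{\nu_k}|\varepsilon-1|}$ on $\Gamma$. Near $\Gamma$, $\dot q_k(Y_*,\varepsilon)=-\lambda^{\nu_k}(\dot u_k+O(1/\lambda))$ and $\operatorname{Re}\dot u_k>0$.*

*(b) Consider the flow along $\Gamma$ of*
$$\dot Y=\varepsilon^{-1}\Sigma(\varepsilon)^{-1}\nabla\log\Big(1+\sum_k\eta_kF_k\Big).\tag{4}$$
*Expand its Jacobian at $Y_*$ as $\sum_m\eta^mB_m$, and let $B_Q$ be the sum of the $B_m$ with $\sum_km_kQ_k=Q$. For every $Q\in\mathcal Q$, the matrix $B_Q$ is bounded and*
$$\Sigma^{1/2}B_QA\simeq\big(\Sigma^{1/2}B_QA\big)^\top.\tag{5}$$

*Proof.* See Appendix B (rotate $\lambda$ towards the directions where the exponentials stop decaying). ∎

## 6 Identifying the Factors

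We first apply (5) to the extreme rays of $\mathcal K$, where few terms contribute.

**Lemma 6.1 (Extreme exponents lie on blocks).** *Let $Q$ generate an extreme ray of $\mathcal K$. Its quadratic part is negative semidefinite. There is a subspace $V$ of an eigenspace of $\Sigma$, called its* block, *such that:*

- *$Q$ depends only on $\Pi_VY$, and is a multiple of $|\Pi_VY|^2$ if $\dim V\ge2$;*
- *for $y\in U$, $\Psi(y)$ commutes with $\Pi_V$ and has $\Pi_Vy$ as an eigenvector.*

*Proof.* See Appendix C (use (5) at an exponent and at its double). ∎

**Lemma 6.2 (Blocks are orthogonal).** *Distinct blocks are orthogonal. The eigenvalue of $\Psi(y)$ at $\Pi_Vy$ is $\psi_V(y)=\gamma_V/|\Pi_Vy|^2$, for a constant $\gamma_V\ne0$.*

*Proof.* See Appendix D.1. ∎

These two lemmas place all components on a common orthogonal decomposition. It remains to show that the weights make the blocks independent.

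**Lemma 6.3 (Weights multiply).** *The mixture $p$ is a product of one factor on each block and a Gaussian on their orthogonal complement. Factors on blocks of dimension at least two are rotation-invariant. Hence $p$ factorises orthogonally.*

*Proof.* See Appendix D.2 (the lowest non-product weight would violate (5)). ∎

## 7 Consequences

The exact minimiser of the empirical score matching loss is the score of the noised training set, and sampling is normally stopped at some $\varepsilon_0<1$.

**Corollary 7.1 (Finite datasets).** *Let $\mu$ be finitely supported and fix any $\varepsilon_0\in(0,1)$. The flow from $\mathcal N(0,I)$ to $\mu_{\varepsilon_0}$ is optimal if and only if $\mu$ is a product of one-dimensional distributions in some orthonormal basis. In particular, it is not optimal unless the data are collinear or contain the four corners of a rectangle.*

*Proof.* We have $(\mu_{\varepsilon_0})_\varepsilon=\mu_{\varepsilon_0\varepsilon}$, so the stopped flow is the map $G$ of the Gaussian mixture $\mu_{\varepsilon_0}$. Noising rescales the characteristic function and multiplies it by an isotropic Gaussian. Thus $\mu_{\varepsilon_0}$ factorises orthogonally exactly when $\mu$ does. A finitely supported rotation-invariant factor of dimension at least two is a point mass. ∎

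**Corollary 7.2 (An explicit counterexample).** *If $a\neq0$ is not an eigenvector of $\Sigma$, then the map $G$ of $\frac12\mathcal N(a,\Sigma)+\frac12\mathcal N(-a,\Sigma)$ has a non-symmetric Jacobian almost everywhere.*

*Proof.* The only exponent is linear, with gradient $\pm2\Sigma^{-1/2}a$. If $DG$ were symmetric on a set of positive measure, Lemma 6.1 would make this an eigenvector of $\Sigma$. ∎

For $\Sigma=\operatorname{diag}(\frac14,\frac12)$ and $a=(\frac18,\frac18)$ we have $-\nabla^2\log p\succeq(2-\frac5{16})I\succ I$. So this example lies in the log-concave setting of Kim and Milman.

*Remark 7.3 (Positive noise is needed).* Let $\mu$ be uniform on the vertices of an equilateral triangle centred at $0$. By Corollary 7.1, no stopped flow is optimal. However, the flow preserves the six chambers cut out by the reflection axes, and each closed chamber contains one vertex. As $\varepsilon_0\to1$, it therefore converges in probability to the nearest-vertex map, which is optimal. Theorem 4.1 thus fails if singular covariances are allowed.

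## 8 Related Work

Kim & Milman (2012) compared their map with Brenier's and gave a sufficient condition for equality, covering the one-dimensional and rotation-invariant cases. Khrulkov et al. (2023) proved equality for Gaussian data. Lemma 3.2 only combines these facts, and our contribution is its converse.

Tanana (2021) showed that the maps can differ when the source is a non-standard Gaussian, and asked about the standard one. Lavenant & Santambrogio (2022) showed that they can differ there too. Both arguments differentiate an assumed optimality along the noising path. Khrulkov et al. (2023) observed that the latter exhibits a discrepancy only at one point. Theorem 4.1 assumes optimality of one map, decides every member of its class, and gives failure almost everywhere. For flow matching, Peyré (2025) reviews the Gaussian case and notes that the geometry beyond it is largely unexplored.

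Several of our techniques have precedents. Ordering Gaussian components by their tails goes back to the identifiability proof of Teicher (1963). Lemma B.1 is a relative of Watson's uniqueness lemma and its use in multisummability (Malgrange & Ramis, 1992). Reading independent factors from the eigenvectors of a Hessian is a method of source separation. It was used for the log-density by Lin (1998), for the cumulant generating function by Yeredor (2000), and for pushforward densities by Allen (2024). Lemma 6.2 applies it to the averaged Hessian $\Psi$.

## 9 Conclusion

For Gaussian mixtures, the diffusion encoder is an optimal transport map exactly when the flow reduces to independent scalar equations. The result concerns exact equality and is consistent with the very small differences in cost seen in experiments. Our proof uses the finite exponential structure of a mixture. It does not classify arbitrary densities, and Remark 7.3 shows that singular data admit further optimal cases.

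## References

- Allen, C. (2024). Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Khrulkov, V., Ryzhakov, G., Chertkov, A., Oseledets, I. (2023). Understanding DDPM latent codes through optimal transport. *ICLR*.
- Kim, Y.-H., Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Lavenant, H., Santambrogio, F. (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*
- Lin, J. K. (1998). Factorizing multivariate function classes. *NIPS 10*.
- Malgrange, B., Ramis, J.-P. (1992). Fonctions multisommables. *Ann. Inst. Fourier* 42.
- Peyré, G. (2025). Optimal and diffusion transports in machine learning. arXiv:2512.06797.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
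- Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Tanana, A. (2021). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.* 23.
- Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
- Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing* 80.

## Appendix A: Proof of Lemma 5.1

We construct orthonormal vectors $v_1,\dots,v_d$ and non-empty index sets $K_0\supseteq\dots\supseteq K_d$, with $K_0$ containing all components.

Suppose that every $\Sigma_k$ with $k\in K_{i-1}$ satisfies $\Sigma_kv_j=\alpha_jv_j$ for $j<i$. These matrices preserve $H_i=\{v_1,\dots,v_{i-1}\}^\perp$. Let $\alpha_i$ be the largest eigenvalue of any of them on $H_i$, and let $v_i\in H_i$ be a unit eigenvector attaining it. Put $K_i=\{k\in K_{i-1}:\Sigma_kv_i=\alpha_iv_i\}$.

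The components in $K_d$ share a covariance $\Sigma$. Give the label $0$ to the one whose mean is lexicographically largest in this basis, and translate that mean to $0$. Take $y=\sum_i\sigma^iv_i$ with $\sigma>0$ small.

**Case $k\in K_{i-1}\setminus K_i$.** Here $\nu_k=2$, and $D_k(\varepsilon)$ annihilates $v_1,\dots,v_{i-1}$. Let $\beta_j\le\alpha_i$ be the eigenvalues of $\Sigma_k$ on $H_i$, and let $\xi_j$ be the coordinates of $v_i$ in a corresponding orthonormal eigenbasis. Then
$$v_i^\top D_k(\varepsilon)v_i=\sum_j\xi_j^2(\alpha_i-\beta_j)\frac{\varepsilon^2}{\beta_j(\varepsilon)},\qquad\text{so}\qquad \frac{\dot u_k}{\varepsilon}=\sigma^{2i}\Big(\sum_j\frac{\xi_j^2(\alpha_i-\beta_j)}{\beta_j(\varepsilon)^2}+O(\sigma)\Big).$$
The error is uniform on $[0,1]$ because $D_k$ is even in $\varepsilon$. The sum is positive because $k\notin K_i$.

**Case $k\in K_d\setminus\{0\}$.** Here $\nu_k=1$, and the first non-zero coordinate $a_{k,i}$ of $a_k$ is negative. Thus $\dot u_k=\sigma^i\big(|a_{k,i}|\,\alpha_i(\varepsilon)^{-3/2}+O(\sigma)\big)$.

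All the inequalities hold for small $\sigma$, and they persist on a ball around $y$. ∎

## Appendix B: Proof of Proposition 5.2

### B.1 Separating exponentials

Fix $\nu\in\{1,2\}$ and an open interval $J\subset(0,\pi)$ containing $\pi/(2\nu)$. We consider functions that are holomorphic for large $|\lambda|$ on each closed subsector of $\{\arg\lambda\in J\}$. Call $f$ *tame* if $\log|f|\le o(|\lambda|^\nu)$ on each such subsector. Call it *negligible* if on each it is $O(e^{-c|\lambda|^\nu})$ for some $c>0$.

**Lemma B.1.** *Let $f_0,f_1,\dots$ be tame and let $\kappa_0<\kappa_1<\cdots$ be real. Suppose there is $c_0>0$ such that, for every $N$ and on every ray in $J$ with $\arg\lambda<\pi/(2\nu)$,*
$$\Big|\sum_{j\le N}f_j(\lambda)e^{-\kappa_j\lambda^\nu}\Big|\le O\big(e^{-c_0|\lambda|^\nu}\big)+e^{-\kappa_{N+1}\operatorname{Re}\lambda^\nu+o(|\lambda|^\nu)}.$$
*Then every $f_j$ is negligible.* Finite sequences are included by padding with zeros.

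*Proof.* Suppose $f_0,\dots,f_{N-1}$ are negligible. They are then $O(e^{-c_1|\lambda|^\nu})$ on a fixed subsector around $\pi/(2\nu)$. Multiply the hypothesis by $|e^{\kappa_N\lambda^\nu}|$. Choose a ray of angle $\vartheta$ with $\cos\nu\vartheta>0$ so small that
$$|\kappa_N|\cos\nu\vartheta<c_0,\qquad(\kappa_N-\kappa_0)\cos\nu\vartheta<c_1.$$
On this ray $f_N=O(e^{-c|\lambda|^\nu})$ for some $c>0$.

To pass to other rays we use the two-constants theorem (Ransford, 1995). It states that if a holomorphic $f$ satisfies $|f|\le M$ on a domain, and $|f|\le m\le M$ on a boundary part of harmonic measure $\omega$ seen from $w$, then $|f(w)|\le m^\omega M^{1-\omega}$.

Apply it to $w\mapsto f_N(\varrho w)$ on a fixed annular sector with $\frac12<|w|<2$, slit along the part of the chosen ray where $\frac34\le|w|\le\frac54$. On any compact arc of $|w|=1$ inside the sector, the harmonic measure of the slit is bounded below. There $\log|f_N(\varrho w)|\le-c'\varrho^\nu+o(\varrho^\nu)$ as $\varrho\to\infty$. ∎

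### B.2 The equation along complex paths

Fix $y\in U$. All coefficients of (2) are holomorphic on a fixed neighbourhood of $[0,1]$. Substitute $Y=\lambda y+W/\lambda$, with initial value $W(0)=\zeta$, $|\zeta|\le1$. Put
$$E_k(\varepsilon)=\exp\big(q_k(\lambda y,\varepsilon)-c_k(\varepsilon)\big).$$
Then $\log E_k=-\lambda u_k$ if $\nu_k=1$, and $\log E_k=-\lambda^2u_k+\lambda\,b_k\cdot y$ if $\nu_k=2$. For bounded $W$ and large $\lambda$, the ratio $e^{q_k(Y,\varepsilon)}/E_k$ is holomorphic and bounded above and below in modulus.

**The first leg.** Put $r=\lambda\varepsilon$, and integrate along real $r\in[0,R]$. Here $\varepsilon Y=ry+rW/\lambda^2$. As $|\lambda|\to\infty$ in any direction, the equation converges uniformly to $dW/dr=\nabla L(ry)$. For large $|\lambda|$ the solution at $r=R$ is therefore holomorphic in $(\lambda,\zeta)$ and bounded by
$$K=2+\int_0^\infty|\nabla L(ry)|\,dr.$$
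This bound does not depend on $R$.

**Later legs.** Define the *cost* of a path as
$$\sum_k\Big(\sup|E_k|+\int|E_k|\,|\lambda|\,(1+|\lambda\varepsilon|)^{\nu_k-1}\,|d\varepsilon|\Big).$$
If $|W|\le K+2$ and the suprema are small, then $|1+\sum_ke^{q_k}|\ge\frac12$. The vector field for $W$ and its $W$-derivative are then bounded by a constant times the sum of the integrands. By Grönwall's inequality, the following hold below a fixed cost threshold:

- Solutions starting in $|W|\le K$ exist and stay in $|W|\le K+1$.
- They are holomorphic in the initial value and in parameters.
- They are unchanged by homotopies through such paths with fixed endpoints.
- Deleting components changes them by at most a constant times the cost of those components.

### B.3 Choice of path

For small $\delta>0$, put $\varepsilon_A=\delta e^{-3\pi i/8}$ and $\varepsilon_B=1+\delta e^{-5\pi i/8}$. We use four straight legs,
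$$0\to R/\lambda\to\varepsilon_A\to\varepsilon_B\to1,$$
and $\Gamma$ is the last one.

By Lemma 5.1, $\varepsilon\dot u_k/u_k$ is positive on $[0,1]$ and equals $\nu_k$ at $0$. Its real part is the derivative of $\arg u_k$ with respect to $\arg\varepsilon$. Integrate it along arcs starting on the real axis. For small $\delta$ and some $c_1>0$, this gives
$$\nu_k\big(\arg\varepsilon-\tfrac{\pi}{200}\big)\le\arg u_k(\varepsilon)\le c_1\nu_k\arg\varepsilon,\qquad|u_k|\asymp|\varepsilon|^{\nu_k},\tag{6}$$
on the convex region $\{|\varepsilon|\le1,\ |\operatorname{Im}\varepsilon|\le\delta,\ -\frac{3\pi}8\le\arg\varepsilon\le0\}$. Indeed, near $0$ the integrand is within $1\%$ of $\nu_k$, and elsewhere the arc has angle $O(\delta)$.

Put $\vartheta_0=\frac12c_1|\arg\varepsilon_B|$, which is less than $\pi/100$ for small $\delta$. Let $\mathcal S$ be the set of large $\lambda$ with $\pi/5<\arg\lambda<\pi/2+\vartheta_0$. For $\lambda\in\mathcal S$ we have three estimates.

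**Second leg.** Here $|\arg r|\le7\pi/40<\pi/4$, and $u_k/\varepsilon^{\nu_k}$ is close to a positive constant. So $|E_k|\le e^{-c|r|}$ once $R$ is large. Fix $R$ so that this leg has small cost.

**Third leg.** By (6), $-0.18\pi\nu_k\le\arg(\lambda^{\nu_k}u_k)\le\nu_k(\arg\lambda-2\vartheta_0)$. Hence, with one constant $c>0$,
$$|E_k|\le e^{-c|\lambda|}\quad(\nu_k=1),\qquad|E_k|\le e^{-c|\lambda|^2}\quad(\nu_k=2,\ \arg\lambda\le\pi/4).\tag{7}$$

**Fourth leg.** For $\nu=1,2$ we have $|\nu\arg\lambda-5\pi/8|\le0.425\pi$. Also $|\arg\dot u_k|\le\pi/50$ near $\Gamma$ for small $\delta$. Hence
$$|E_k(\varepsilon)/E_k(1)|\le e^{-c|\lambda|^{\nu_k}|\varepsilon-1|}\quad\text{on }\Gamma.\tag{8}$$

We now define a modified solution for all $\lambda\in\mathcal S$. Use the full equation on the first two legs. Delete the components with $\nu_k=2$ on the third leg. At $\zeta=0$, let $Y_*$ be the resulting value of $Y(\varepsilon_B)$, and let $A=\partial_\zeta W(\varepsilon_B)$. Then $Y_*=\lambda y+O(1/\lambda)$, and (8) gives part (a).

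On the fourth leg use (4). This replaces $E_k(\varepsilon)$ by $\eta_kE_k(\varepsilon)/E_k(1)$, so by (8) the cost is $O(|\eta|)$. Thus the Jacobian $B(\lambda,\eta)$ of this leg is bounded and holomorphic on $\mathcal S$ times a fixed polydisc. So is
$$\Omega(\lambda,\eta)=\Sigma^{1/2}BA-(\Sigma^{1/2}BA)^\top=\sum_m\eta^m\,\Omega_m(\lambda).$$

### B.4 Comparison with the real flow

Fix $\vartheta_1\in(\pi/5,\pi/4)$. For $\arg\lambda=x\vartheta_1$ with $x\in[0,1]$, solve the *unmodified* equation along
$$0\to R/\lambda\to\delta e^{-3\pi ix/8}\to1+x\delta e^{-5\pi i/8}\to1.$$
The estimate on the second leg is unchanged. On the last two legs, (6) gives $\arg(\lambda^{\nu_k}u_k)\in\nu_k[-0.18\pi,\vartheta_1]$, so their cost tends to $0$ uniformly in $x$.

By homotopy invariance, these solutions form one holomorphic function of $\lambda$. At $x=0$ the path is $[0,1]$, and $\Sigma^{1/2}\partial_\zeta W(1)|_{\zeta=0}=DG(\lambda y)$ is symmetric. By the identity theorem it is still symmetric at $x=1$.

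At $x=1$, this solution and the modified one with $\eta_k=E_k(1)=e^{Q_k(\lambda y)}$ differ only by the deletion on the third leg. By (7) and Cauchy's estimate in $\zeta$,
$$\Omega\big(\lambda,e^{Q_1(\lambda y)},\dots,e^{Q_n(\lambda y)}\big)=O\big(e^{-c_0|\lambda|^2}\big)\tag{9}$$
on every ray with $\pi/5<\arg\lambda<\pi/4$. The constant $c_0$ does not depend on the ray.

### B.5 Two applications of Lemma B.1

Write $Q_k(\lambda y)=-s_k\lambda^2-t_k\lambda$. If $\nu_k=2$ then $s_k>0$. If $\nu_k=1$ then $s_k=0$ and $t_k>0$. Put
$$f_{s,t}=\sum_{m:\ \sum m_ks_k=s,\ \sum m_kt_k=t}\Omega_m,\qquad f_s=\sum_tf_{s,t}\,e^{-t\lambda}.$$
Each $f_{s,t}$ is a finite sum and is bounded on $\mathcal S$. Only finitely many values of $s$ lie below any bound, and for fixed $s$ the same is true of $t$.

Each $f_s$ involves finitely many monomials in the $\eta_k$ with $\nu_k=2$. So it converges and is $e^{O(|\lambda|)}$ on closed subsectors of $\pi/5<\arg\lambda<\pi/2$.

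The left side of (9) is $\sum_sf_se^{-s\lambda^2}$. By Cauchy's estimates in $\eta$, its tail starting at $s$ is at most $e^{-s\operatorname{Re}\lambda^2+O(|\lambda|)}$ on each ray below $\pi/4$. Lemma B.1, applied entrywise with $\nu=2$ and $J=(\pi/5,\pi/2)$, shows that every $f_s$ is negligible.

In particular, $f_s=O(e^{-|\lambda|})$ on every ray with $\pi/5<\arg\lambda<\pi/2$. On these rays, its tail starting at $t$ is $O(e^{-t\operatorname{Re}\lambda})$. Lemma B.1 with $\nu=1$ and $J=(\pi/5,\pi/2+\vartheta_0)$ now gives $f_{s,t}\simeq0$ on the ray $\arg\lambda=3\pi/8$.

For generic $y$, distinct $Q\in\mathcal Q$ give distinct pairs $(s,t)$. This proves (5).

### B.6 Expansion of $A$

When $\arg\lambda=3\pi/8$, the first two legs form the real interval $0\le r\le\delta|\lambda|$. Put $\mathcal L(\theta,\varepsilon)=\log(1+\sum_ke^{q_k(\theta/\varepsilon,\varepsilon)})$. The variational equation is
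$$\frac{dA}{dr}=\lambda^{-2}\,r\,\Sigma(r/\lambda)^{-1}\,\nabla_\theta^2\mathcal L\big(ry+rW/\lambda^2,\ r/\lambda\big)\,A.$$
The Hessian is $O(e^{-cr})$ and converges pointwise to $\nabla^2L(ry)$. The modified third leg contributes an exponentially small term. Dominated convergence gives $A=I+\lambda^{-2}\Psi(y)+o(\lambda^{-2})$. ∎

## Appendix C: Proof of Lemma 6.1

All functions of $Y$ are evaluated at $Y_*$. Let $q$ be one of the $q_k$ or a sum of several, let $\nu$ be its degree, and let $F$ be the corresponding product of the $F_k$. If $f$ is holomorphic and bounded by $M$ on a fixed neighbourhood of $\Gamma$, then Proposition 5.2(a) and one integration by parts give
$$\int_\Gamma fF\,d\varepsilon=\frac{F}{\dot q}\Big|_{\varepsilon=1}\Big(f(1)+O(M|\lambda|^{-\nu})\Big).\tag{10}$$
Put $S=\Sigma^{1/2}A=\Sigma^{1/2}+T$, where $T=O(\lambda^{-2})$. The case $Q=0$ of (5) says $S\simeq S^\top$.

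The extreme ray contains at least one $Q_k$. Let $Q=Q_k$ be the one of least height. By extremality, $Q$ has only the trivial representation in $\mathcal Q$. The only representations of $2Q$ are $Q_k+Q_k$ and possibly a single $Q_j$. Drop the index $k$ from $q,F,D,b$. Unless an argument is shown, evaluate at $\varepsilon=1$. Put
$$g=\nabla q=-\lambda Dy+b+O(1/\lambda).$$
If $\nu_k=2$, then $y^\top Dy>0$ and so $|g\cdot g|\asymp|\lambda|^2$. Polynomial identities obtained below for generic $y$ hold for all $y$.

**Step 1: $Q$ lives in one eigenspace of $\Sigma$.** We have
$$B_Q=\int_\Gamma\varepsilon^{-1}\Sigma(\varepsilon)^{-1}\nabla^2F(\varepsilon)\,d\varepsilon.$$
If $\nu_k=1$, then (5) and (10) give $\Sigma^{-1/2}b\wedge b=0$, so $b$ is an eigenvector of $\Sigma$.

If $\nu_k=2$, they give $\Sigma^{-1/2}g\wedge g=O(1)$. The coefficient of $\lambda^2$ shows that every non-zero $Dy$ is an eigenvector of $\Sigma$. So the range of $D$ lies in a single eigenspace $V_\alpha$, with eigenvalue $\alpha$. The coefficient of $\lambda$ then gives $(\Sigma^{-1/2}-\alpha^{-1/2})b\wedge Dy=0$. The first vector is orthogonal to $V_\alpha$, so it vanishes and $b\in V_\alpha$.

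In both cases, (3) shows that $q(\cdot,\varepsilon)$ depends only on the projection onto one eigenspace $V_\alpha$, for every $\varepsilon$. With $\rho(\varepsilon)=1/(\varepsilon\alpha(\varepsilon))$, the matrix $B_Q=\int_\Gamma\rho\nabla^2F\,d\varepsilon$ is symmetric and supported on $V_\alpha$. Hence (5) becomes
$$[B_Q,S]=[B_Q,T]\simeq0.\tag{11}$$
If $\nu_k=1$, take $V=\operatorname{span}b$ and go to Step 3.

**Step 2: the shape of a quadratic $Q$.** Let $\nu_k=2$. The coefficient of $\eta_k^2$ in the Jacobian of (4) is
$$\iint(\rho\nabla^2F)(\varepsilon)\,(\rho\nabla^2F)(\varepsilon')+\iint(\rho\nabla^3F)(\varepsilon)\big[(\rho\nabla F)(\varepsilon')\big]-\frac12\int_\Gamma\rho\nabla^2(F^2),\tag{12}$$
where $\varepsilon'$ precedes $\varepsilon$ on $\Gamma$. To obtain $B_{2Q}$, add $\int_\Gamma\rho\nabla^2F_j$ if some $Q_j=2Q$. All these terms are supported on $V_\alpha$, and all but the first are symmetric.

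For $i\le3$, on $\Gamma$ we have
$$\nabla^iF(\varepsilon)=F(\varepsilon)\Big(g^{\otimes i}+O\big(|\lambda|^{i-2}(1+|\lambda|^2|\varepsilon-1|)\big)\Big).$$
The same holds for $F^2$ and $F_j$ with $2g$ in place of $g$. Each integration contributes a factor $O(\lambda^{-2})$. Therefore
$$B_Q=\tau\lambda^{-2}gg^\top+O(\lambda^{-2}),\qquad B_{2Q}=\tau'\lambda^{-2}gg^\top+O(\lambda^{-2}),$$
for scalars with $|\tau|\asymp1$ and $\tau'=O(1)$. By (11), $\lambda^{-2}[gg^\top,T]=O(\lambda^{-4})$. Constraint (5) at $2Q$ now gives
$$\sqrt\alpha\,\big(B_{2Q}-B_{2Q}^\top\big)\simeq TB_{2Q}^\top-B_{2Q}T=O(\lambda^{-4}).\tag{13}$$

We compute the left side from (12). Put $N(\varepsilon)=\nabla^2F/F=\nabla q\nabla q^\top-D(\varepsilon)$. Then
$$[N(\varepsilon),N(\varepsilon')]=(\varepsilon'-\varepsilon)\Big([N,\dot N](1)+O\big(|\lambda|^4|\varepsilon'-1|\big)\Big).$$
The error contributes $O(\lambda^{-4})$ to the double integral. Rescaling $\varepsilon-1$ and $\varepsilon'-1$ by $|\lambda|^2$ and using dominated convergence,
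$$\iint(\varepsilon'-\varepsilon)(\rho F)(\varepsilon)(\rho F)(\varepsilon')=-(1+o(1))\frac{\rho^2F^2}{2\dot q^3},$$
which has modulus $\asymp|\lambda|^{-6}$. So (13) forces $[N,\dot N]=O(\lambda^2)$.

Since $[N,\dot N]=(g\cdot g)\,g\wedge\dot g+O(\lambda^2)$, we get $g\wedge\dot g=O(1)$. The coefficients of $\lambda^2$ and $\lambda$ give
$$Dy\wedge\dot Dy=0,\qquad Dy\wedge\dot b+b\wedge\dot Dy=0.\tag{14}$$

Diagonalise $\Sigma_k$ on $V_\alpha$, with eigenvalues $\beta_i$. By (3), $D$ is diagonal in this basis and
$$D_{ii}=\frac{\alpha-\beta_i}{\beta_i},\qquad\dot D_{ii}=\frac2{\beta_i}D_{ii},\qquad\dot b_i=\Big(\frac2{\beta_i}-\frac1\alpha\Big)b_i.$$
The first identity in (14) makes all $\beta_i\ne\alpha$ equal to one value $\beta$. So $D$ is a multiple of a projection $\Pi_V$. The multiple is positive because $y^\top Dy>0$, and hence $\beta<\alpha$.

The second identity says that $\dot b-2b/\beta$ is parallel to $\Pi_Vy$ for every $y$. Its coordinates are $-b_i/\alpha$ on $V$ and $(1/\alpha-2/\beta)b_i$ on the rest of $V_\alpha$. Both multipliers are non-zero. Thus $b\in V$ if $\dim V=1$, and $b=0$ if $\dim V\ge2$.

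**Step 3: eigenvectors of $\Psi$.** Put $n_V=\Pi_VY_*/\lambda$, which tends to $\Pi_Vy\ne0$, and $P=n_Vn_V^\top/(n_V\cdot n_V)$.

If $\dim V=1$, then $P=\Pi_V$ and $B_Q=\tau_1P$, with $|\tau_1|\ge c/|\lambda|$ by (10). If $\dim V\ge2$, then $F$ is radial on $V$ for every $\varepsilon$. So $B_Q=\tau_1P+\tau_2\Pi_V$, with $|\tau_1|\asymp1$ and $|\tau_2|\asymp|\lambda|^{-2}$.

In both cases $P$ and $\Pi_V$ are polynomials in $B_Q$ whose coefficients grow at most polynomially in $\lambda$. They also commute with $\Sigma$. So (11) gives $[P,A]\simeq0$ and $[\Pi_V,A]\simeq0$.

Multiply by $\lambda^2$ and take limits. Then $\Psi(y)$ commutes with $\Pi_V$ and has $\Pi_Vy$ as an eigenvector, with some eigenvalue $\psi_V(y)$. By continuity this holds on all of $U$. We also record, for generic $y$,
$$An_V\simeq\sigma_Vn_V,\qquad\sigma_V=1+\lambda^{-2}\psi_V(y)+o(\lambda^{-2}).\tag{15}$$
∎

## Appendix D: Proofs of the Factorisation Lemmas

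### D.1 Proof of Lemma 6.2

For a block $V$, put $\gamma_V=-\Pi_Vy\cdot h(y)$. Since $\Psi$ commutes with $\Pi_V$ and $\Psi y=-h$,
$$\nabla\gamma_V=-\Pi_Vh-\Psi\Pi_Vy=0,\qquad\Pi_Vh=-\psi_V\Pi_Vy.$$
So $\gamma_V$ is constant on $U$, and $\psi_V=\gamma_V/|\Pi_Vy|^2$.

Let $V\ne\tilde V$ be blocks whose constants are not both zero. Their eigenvalues differ for generic $y$. As $\Psi$ is symmetric, $\Pi_Vy\cdot\Pi_{\tilde V}y=0$ for generic $y$, hence for all $y$. Taking the trace of this quadratic form gives $\operatorname{tr}(\Pi_V\Pi_{\tilde V})=0$, so $V\perp\tilde V$.

It remains to exclude $\gamma_V=0$. Suppose that the blocks with zero constant span $V'\ne\{0\}$. Then $\Pi_{V'}h=0$ on $U$, and all other blocks lie in $V''=V'^\perp$. Both spaces are $\Sigma$-invariant.

Every $Q_k$ is a non-negative combination of extreme exponents. It therefore splits as $Q_k'+Q_k''$ over $V'\oplus V''$, and correspondingly $\ell_k=\ell_k'+\ell_k''$. Fix a generic $y=y'+y''\in U$.

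If $Q_k'\ne0$, then $\ell_k'(ry')\to-\infty$ at least linearly. There are two cases:

- If $Q_k'$ has a non-zero quadratic part, that part is negative semidefinite. So $\Sigma_k-\Sigma$ is negative semidefinite and non-zero on $V'$.
- Otherwise $Q_k'$ is a non-negative combination of linear extreme exponents $Q_j$. Then $\Pi_{V'}a_k$ is the same combination of their means, and each satisfies $a_j\cdot y<0$.

The same statement holds for $\ell_k''$. Now consider
$$f(\kappa)=\int_0^\infty y'\cdot\nabla L(ry'+\kappa ry'')\,dr.$$
For $\kappa\ge0$ the integrand is bounded by $C\sum_ke^{\ell_k'(ry')}|\partial_r\ell_k'(ry')|$, which is integrable. So $f$ is continuous on $[0,\infty)$.

The same bound holds for complex $\kappa$ near any positive value, since $1+\sum_k\omega_ke^{\ell_k}$ stays away from zero there. So $f$ is analytic on $(0,\infty)$. Near $\kappa=1$ it equals $y'\cdot h(y'+\kappa y'')=0$. Hence $f(0)=0$. But
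$$f(0)=\log\Big(1+\sum_{k:\,Q_k'=0}\omega_k\Big)-\log\Big(1+\sum_k\omega_k\Big)<0,$$
because some $Q_k'$ is non-zero. This is a contradiction. ∎

### D.2 Proof of Lemma 6.3

By Lemmas 6.1 and 6.2, each $Q\in\mathcal Q$ is uniquely a sum $\sum_VQ_V$ of polynomials on the blocks, without constant terms. Its quadratic part is negative semidefinite, and $Q_V$ is radial when $\dim V\ge2$.

Consider the Gaussian whose density is proportional to $\mathcal N(x;0,\Sigma)\,e^{Q(\Sigma^{-1/2}x)}$. Let $R_Q(Y,\varepsilon)$ be the ratio of its noised density to that of component $0$, multiplied by $e^{-Q(\lambda y)}$. Then $F_k=\omega_kR_{Q_k}$. Since the blocks are orthogonal and $\Sigma$-invariant, $R_Q=\prod_VR_{Q_V}$ for every $\varepsilon$.

Substitute formal monomials $\eta_k=\chi^{Q_k}$ in (4), where $\chi^Q\chi^{Q'}=\chi^{Q+Q'}$. The Jacobian becomes $\sum_Q\chi^QB_Q$. The argument of the logarithm becomes
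$$\mathcal M=\sum_Q\omega_Q\,\chi^QR_Q,$$
where $\omega_Q$ is $1$ for $Q=0$, $\omega_k$ for $Q=Q_k$, and $0$ otherwise. Let $\mathcal M_V$ consist of the terms whose exponents depend only on $V$, including the term $1$. Write
$$\prod_V\mathcal M_V=\sum_Q\tilde\omega_Q\,\chi^QR_Q.$$
If $\omega=\tilde\omega$, then $p$ has the claimed product form.

Otherwise, choose $Q$ of least height with $\Delta=\omega_Q-\tilde\omega_Q\ne0$. The two families agree on exponents belonging to one block. So $Q$ has non-zero parts on two blocks $V_1,V_2$. We use the subscripts $1,2$ for their data, with $\alpha_1,\alpha_2$ the corresponding eigenvalues of $\Sigma$.

The series $\log\mathcal M$ and $\sum_V\log\mathcal M_V$ agree below the height of $Q$. Their coefficients of $\chi^Q$ differ by $\Delta R_Q$. Picard iteration therefore gives
$$B_Q=\tilde B_Q+\Delta\int_\Gamma\varepsilon^{-1}\Sigma(\varepsilon)^{-1}\nabla^2R_Q\,d\varepsilon,$$
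where $\tilde B_Q$ comes from the decoupled flow and is block diagonal.

Evaluate (5) between $n_1$ and $n_2$, and use (15). The term $\tilde B_Q$ drops out, leaving
$$\sqrt{\alpha_1}\,\sigma_2I_1\simeq\sqrt{\alpha_2}\,\sigma_1I_2,\qquad I_i=\int_\Gamma\frac{(n_1\cdot\nabla\log R_Q)(n_2\cdot\nabla\log R_Q)}{\varepsilon\,\alpha_i(\varepsilon)}\,R_Q\,d\varepsilon.\tag{16}$$

At least one of $\omega_Q,\tilde\omega_Q$ is non-zero. So $R_Q$ is a constant multiple of a product of the $F_k$, and (10) applies. For generic $y$, each factor $n_i\cdot\nabla\log R_Q$ is $O(|\lambda|^{\deg Q_{V_i}-1})$ near $\Gamma$ and has exactly this order at $\varepsilon=1$. Hence
$$I_i=(1+o(1))\,I/\alpha_i$$
for a common $I$ with $|I|\ge c|\lambda|^{-2}$.

If $\alpha_1\ne\alpha_2$, the two sides of (16) differ by $\big(\alpha_1^{-1/2}-\alpha_2^{-1/2}+o(1)\big)I$. This contradicts (16).

If $\alpha_1=\alpha_2$, then $I_1=I_2$ exactly, so (16) gives $\sigma_1\simeq\sigma_2$. By (15), $\psi_1(y)=\psi_2(y)$ for generic $y$. By Lemma 6.2 this means $\gamma_1|\Pi_2y|^2=\gamma_2|\Pi_1y|^2$ identically, which is impossible for orthogonal blocks with non-zero constants.

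Hence $\omega=\tilde\omega$. The Gaussian on the complement of the blocks splits along eigenvectors of $\Sigma$, so $p$ factorises orthogonally. ∎
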